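# EXPLANATIONS NEED MEMORY: A TIGHT GAP BETWEEN CHAIN OF THOUGHT AND DIALOGUE IN ONLINE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analyses of chain-of-thought supervision usually fix a next-token class and ask what its traces reveal. We fix the task and ask what the best possible traces could reveal. In realizable online learning with binary answers, a trace is a $b$-bit message determined by the target and the current prompt. We compare it with dialogue, where the message may also depend on earlier prompts. For every task, the optimal deterministic mistake bound under dialogue is within a factor of four of a dimension defined by path counting. Traces can fall far short of this benchmark. For every odd prime $q$, we give an explicit task of Littlestone dimension $q+1$ on which no trace of any fixed length, over any finite alphabet, saves a deterministic learner a single mistake, while $q$-bit dialogue leaves at most three. Among tasks with $n$-bit prompts and path-counting dimension at most $d$, the best traces incur $\Theta(d\min\{b,1+n/b\})$ mistakes in the worst case, provided $d\ge3$ and $db\le2^{n/2}$. We also find the exact threshold for how many earlier prompts a randomized teacher must store, given large enough messages and an oblivious adversary.

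## 1 INTRODUCTION

Observing a chain of thought can make an autoregressive model easier to learn (Joshi et al., 2025; Hanneke et al., 2026; Doron-Arad et al., 2026). Anonymous (2026) measures this effect for $K$ tokens and $M$ steps. A path count shows that a base class of Littlestone dimension $d$ has endpoint dimension $O(d\log(KM))$. A matching construction writes $\Theta(\log K)$ bits of the target into one routing token, and showing this token divides the number of mistakes by $\Theta(\log K)$.

That construction designs a chain of thought for one task, the Boolean cube. Someone writing training traces faces the general question: given a task, how much can the best explanation of a given length help? Path counting sets a limit for each task. Is it the only limit?

The answer depends on whether the explanation can refer to earlier prompts. An autoregressive trace cannot, since it is a function of the target and the current prompt. A teacher in a dialogue can. Throughout, answers are binary, learning is realizable, and computation is unrestricted.

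We prove four results.

1. **A characterization for dialogue.** For every task and message length, path counting determines the optimal deterministic mistake bound within a factor of four.
2. **Tasks that no trace helps.** There are explicit tasks of arbitrarily large Littlestone dimension on which traces of any fixed length leave the deterministic mistake bound exactly unchanged. Dialogue reduces it to at most three.
3. **The worst-case gap.** With $n$-bit prompts and $b$-bit messages, traces lose a factor of $O(\min\{b,1+n/b\})$ against dialogue. This is attained at every dimension $d\ge3$ with $db\le2^{n/2}$. The factor peaks at $\Theta(\sqrt n)$.
4. **A memory threshold.** Against an oblivious adversary, and with large enough messages, a randomized teacher storing $k$ prompts comes within two mistakes of deterministic dialogue on every task of thicket density below $k+3$. At density $k+3$ the gap is unbounded.

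The lower bounds allow arbitrary codes agreed between teacher and learner, so they also cover all natural forms of reasoning trace. Section 3 states the general bounds, Section 4 gives the separations, and the appendices contain the proofs.

## 2 RELATED WORK

**Autoregressive learning.** Joshi et al. (2025) introduced the model. Hanneke et al. (2026) removed the horizon from its trajectory sample complexity, and Li (2026) obtained the optimal rate. Doron-Arad et al. (2026) developed the online theory. The closest work is Anonymous (2026), whose path count we turn into a task-dependent dimension. The general bounds in these papers take the base class as given.

**Designed explanations.** Suitable intermediate steps make efficiently computable functions efficiently learnable (Wies et al., 2023; Malach, 2024; Joshi et al., 2025). We ask the corresponding information-theoretic question. Traces are a form of privileged information (Vapnik & Vashist, 2009). Bar Oz et al. (2025) characterize mistake bounds for a given class of feature-explaining teachers, whereas we optimize over teachers. Auer & Long (1999) bound the value of arbitrary Boolean queries, charging for each query.

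**Sequential complexity.** The growth function of instance trees and its exponent, thicket density, are due to Bhaskar (2021). Our dialogue protocol uses a finitely branching version of Shelah's (1990) rank and its decomposition into irreducible parts. Chase & Freitag (2019) explain the link between such ranks and online learning.

**Codes and communication.** Our tasks use linearized polynomials, as in Gabidulin (1985) and Kötter & Kschischang (2008). The explicit lower bound adapts the Cauchy–Schwarz and character-sum method of Babai et al. (1992). The tight lower bound adapts the subsampling argument of Katz & Trevisan (2000).

**The remaining gap.** A lower bound for one base class does not exclude a better base class with the same endpoint task. Counting bounds do apply to all such classes, but they weaken as the alphabet grows. To our knowledge, it was not known whether counting is the only obstruction.

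## 3 TEACHING PROTOCOLS AND A GENERAL BOUND

### 3.1 Traces and Dialogue

A *task* is a nonempty class $\mathcal H\subseteq\{0,1\}^X$. Fix an integer $b\ge1$ and put $N=2^b$. Logarithms are binary unless written $\ln$.

A target $h\in\mathcal H$ is fixed. In round $i$, the learner receives a prompt $x_i$ and predicts its label. It then receives $h(x_i)$ and a message in $[N]$ from a teacher who knows $h$. Teacher and learner are designed together.

- A *trace teacher* sends a function of $(h,x_i)$.
- A *dialogue teacher* sends a function of $(h,x_1,\dots,x_i)$.

Let $\mathrm{Tr}_b(\mathcal H)$ and $\mathrm{Dl}_b(\mathcal H)$ be the optimal deterministic worst-case mistake bounds. Without messages the optimum is the Littlestone dimension (Littlestone, 1988), so

$$\mathrm{Dl}_b(\mathcal H)\le\mathrm{Tr}_b(\mathcal H)\le\mathrm{Ldim}(\mathcal H).$$

In a *randomized* protocol, both parties may also use a shared seed and the round number. The adversary is then oblivious: it fixes the target and the prompts in advance.

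Trace teachers capture autoregressive supervision. Let $X\subseteq\Sigma^*$, where $|\Sigma|=K$. A next-token class $\mathcal F$ *realizes* $\mathcal H$ at horizon $M\ge2$ if, for each $h\in\mathcal H$, some $f_h\in\mathcal F$ generates $h(x)$ as its $M$-th token from every $x\in X$. The preceding tokens form a trace with $b=\lceil(M-1)\log K\rceil$. Trajectory feedback allows at most $\mathrm{Ldim}(\mathcal F)$ mistakes (Doron-Arad et al., 2026, Theorem 2.1). Hence

$$\mathrm{Tr}_b(\mathcal H)\le\text{optimal mistake bound of $\mathcal F$ under trajectory feedback}\le\mathrm{Ldim}(\mathcal F).\tag{1}$$

Conversely, on a prefix-free prompt set every trace teacher comes from a generator that writes the message and then the answer.

### 3.2 Sequential Growth and the Worst-Case Envelope

Consider a complete binary tree of depth $t$ whose internal nodes are prompts and whose edges are labels. Let $\pi_{\mathcal H}(t)$ be the largest number of root-to-leaf paths that $\mathcal H$ realizes in such a tree.

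**Definition 3.1.** The *growth dimension* $\mathrm{Gdim}_b(\mathcal H)$ is the least integer $d\ge0$ such that

$$\pi_{\mathcal H}(t)\le\sum_{i=0}^d\binom ti N^i\qquad\text{for all }t,\tag{2}$$

or $\infty$ if there is none. The *thicket density* is $\rho(\mathcal H)=\inf\{\alpha\ge0:\pi_{\mathcal H}(t)=O(t^\alpha)\}$.

The right side of (2) is the path count of Anonymous (2026) for $N+1$ labels. Let $\mathfrak T(d,n,b)$ be the maximum of $\mathrm{Tr}_b(\mathcal H)$ over tasks on $\{0,1\}^n$ with $\mathrm{Gdim}_b(\mathcal H)\le d$.

### 3.3 A General Bound for Every Task

**Theorem 3.2 (The Value of $b$ Bits).** *Let $\mathcal H$ be any task.*

1. *For every $b\ge1$, $\ \mathrm{Gdim}_b(\mathcal H)\le\mathrm{Dl}_b(\mathcal H)\le4\,\mathrm{Gdim}_b(\mathcal H)$.*
2. *For every $b\ge1$, $\ \mathrm{Dl}_b(\mathcal H)\ge\rho(\mathcal H)$. For all sufficiently large $b$, $\ \mathrm{Dl}_b(\mathcal H)\le\rho(\mathcal H)+1$.*
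3. *If $X=\{0,1\}^n$ with $n\ge1$, then $\ \mathrm{Tr}_b(\mathcal H)\le9\,\mathrm{Gdim}_b(\mathcal H)\min\{b,1+n/b\}$.*

*Proof sketch.* A path is determined by the positions of the mistakes and the messages sent there. Conversely, every version space splits into at most $N$ parts, on each of which a suitable learner's next mistake lowers a rank. The teacher names the part containing the target. For the last claim, either ignore the traces or use them to hash the target. Appendix A gives the details.

The split depends on the prompts where the learner erred. The next section shows that this dependence cannot be removed.

## 4 TIGHT SEPARATION AND LEARNING BOUNDS

### 4.1 The Hidden-Line Construction

Let $E$ be a finite extension of $\mathbb F_q$, and let $B\subseteq E$ be an $\mathbb F_q$-subspace. For $c\in E^3$, put

$$P_c(a)=c_0+c_1a+c_2a^q.$$

A prompt $(a,y)\in B\times E$ is *open* for $c$ if $y=P_c(a)$. Given signs $\varphi:E^3\times B\to\{-1,1\}$, the task consists of the functions

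$$h_c(a,y)=\mathbf 1\{y=P_c(a)\text{ and }\varphi(c,a)=1\},\qquad c\in E^3.\tag{3}$$

Two open prompts span an $\mathbb F_q$-line of $q$ open prompts, and three noncollinear open prompts determine $c$. So a learner can be kept uncertain only along one short line. A teacher who has seen two points of that line can send all its labels. A trace teacher sees one point, which lies on a great many lines.

### 4.2 Exact Mistake Bounds under Trace Feedback

**Theorem 4.1 (No Trace Saves a Mistake).**

1. *For every odd prime $q$, there is a task $\mathcal H_q$ on binary strings such that*
$$\mathrm{Tr}_b(\mathcal H_q)=\mathrm{Ldim}(\mathcal H_q)=q+1\quad\text{for every }b\ge1,\qquad\mathrm{Dl}_q(\mathcal H_q)\le3.$$
*Labels are computable in polynomial time from the prompt and the target's description. The lower bound uses prompts of length $O_q(b)$.*
2. *For every power of two $q\ge4$ and every $b\ge q$, some task on $\{0,1\}^{35qb}$ has $\mathrm{Tr}_b=\mathrm{Ldim}=q+1$ and $\mathrm{Dl}_q\le3$.*

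*In both cases, every randomized protocol with $b$-bit traces makes at least $(q-1)/2$ expected mistakes on some target and sequence.*

*Proof sketch.* The adversary presents a random open line. We choose $\varphi$ so that messages from other points of the line are almost uncorrelated with the next sign, even for a learner who knows the line. Appendix B derives the mistake bounds from this property. Appendix C establishes it for a quadratic character, and Appendix D for random signs.

By (1), every next-token class realizing $\mathcal H_q$ has Littlestone dimension at least $q+1$, whatever its finite alphabet and horizon. Path counting cannot detect this, since $\mathrm{Gdim}_q(\mathcal H_q)\le3$.

### 4.3 Matching Worst-Case Bounds

**Theorem 4.2 (Tight Trace–Dialogue Gap).** *For integers $d\ge3$ and $n,b\ge1$ with $db\le2^{n/2}$,*

$$\frac d{3000}\min\Big\{b,1+\frac nb\Big\}\le\mathfrak T(d,n,b)\le9d\min\Big\{b,1+\frac nb\Big\}.$$

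*The tasks giving the lower bound satisfy $\mathrm{Dl}_b\le d$.*

*Proof sketch.* Take $\lfloor d/3\rfloor$ independent copies of the second construction, with $q$ of order $\min\{b,n/b\}$. Traces in one copy may describe other copies, and an entropy argument bounds this leakage. See Appendix D.

For $b\le\sqrt n$, the upper bound comes from ignoring the traces. For $b\ge\sqrt n$, it comes from hashing the target. In the worst case, no design improves on the better of these two methods by more than a constant factor.

### 4.4 The Memory Threshold

A *$k$-memory teacher* has a finite state set and $k$ registers, each able to hold one earlier prompt. In each round it sees the target, the current prompt, its state and registers, and a $b$-bit note from the learner. It then chooses a $b$-bit message, its next state, and which available prompts to keep. The note can carry the learner's prediction or attempted reasoning, so even $k=0$ allows the teacher to correct the learner's own work.

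**Theorem 4.3 (Memory Threshold).** *Fix $k\ge0$, and consider randomized protocols against an oblivious adversary.*

1. *If $\rho(\mathcal H)<k+3$, then for some $b$ a $k$-memory teacher achieves at most $\rho(\mathcal H)+2$ expected mistakes.*
2. *For every odd prime $q$, some task with $\rho\le k+3$ forces at least $(q-1)/2$ expected mistakes for every $k$-memory teacher and every $b$.*

*Proof sketch.* The dialogue protocol needs only the prompts on which mistakes occurred, and a random hash can replace its last message. For the lower bound, replace lines by polynomial curves of degree $k+1$. See Appendix E.

## 5 CONCLUSION

Path counting determines how much explanations can help when the teacher remembers the prompts. Chain-of-thought traces face a second obstruction: they are written without knowing which other prompts the learner has seen. We determined its worst-case cost and the memory needed to remove it.

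Two questions remain. The tasks with optimal prompt length are nonconstructive, and the constant in $O_q(b)$ for the explicit tasks is doubly exponential in $q$. Also, we determine $\mathrm{Tr}_b$ of an individual task only up to the factor in Theorem 3.2(3). Theorem 4.2 shows that a finer characterization needs more than the growth dimension.

## A PROOFS FOR THE GENERAL BOUND

Write $d=\mathrm{Gdim}_b(\mathcal H)$ and $\pi=\pi_{\mathcal H}$. If $d=0$, then $\mathcal H$ contains one function and all claims are trivial. For $t\ge d\ge1$, inequality (2) and the standard binomial estimate give

$$\pi(t)\le(eNt/d)^d.\tag{4}$$

### A.1 Counting Paths

We encode paths by mistake positions, following Ben-David et al. (2009). Take a dialogue protocol with mistake bound $m$, a tree of depth $t$, and a target $h$. Walk down the path of $h$, maintaining a list of *kept* rounds. At each node, compute the learner's prediction with the kept rounds as its history. If the prediction is correct, discard the round. Otherwise complete the round, including its message, and keep it.

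The kept rounds form a valid run consisting only of mistakes, so there are at most $m$ of them. Their positions and messages determine the path, because its label is the prediction at a discarded node and the opposite bit at a kept node. Thus $\pi(t)\le\sum_{i\le m}\binom tiN^i$. This proves $d\le m$ and $\rho(\mathcal H)\le m$.

### A.2 A Rank-Based Dialogue

A *decision tree* is a finite binary tree, not necessarily balanced, whose internal nodes query prompts. It partitions any $V\subseteq\mathcal H$ according to the leaf reached.

Set $\mathrm{rk}(\emptyset)=-1$, and $\mathrm{rk}(V)\ge0$ for nonempty $V$. For $r\ge0$, say that $\mathrm{rk}(V)\ge r+1$ if some decision tree with $N+1$ leaves partitions $V$ into parts of rank at least $r$. By induction, rank is monotone under inclusion. A tree with $N+1$ leaves has depth at most $N$, so composing trees gives

$$\mathrm{rk}(\mathcal H)\ge r\quad\Longrightarrow\quad(N+1)^r\le\pi(rN).\tag{5}$$

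**Lemma A.1.** *A set $V$ of finite rank $r\ge0$ has a partition into at most $N$ parts $W$, each with a predictor $\sigma_W:X\to\{0,1\}$ such that*

$$\mathrm{rk}\{h\in W:h(x)\ne\sigma_W(x)\}<r\qquad\text{for every }x.$$

*Proof.* Consider decision trees all of whose parts have rank $r$. The one-leaf tree is an example. None has more than $N$ leaves, since merging sibling leaves until $N+1$ remain would show $\mathrm{rk}(V)\ge r+1$. Choose one with the most leaves. For each part $W$ and prompt $x$, at most one label fiber has rank $r$, since otherwise that leaf could be split. Let $\sigma_W(x)$ be this label, or $0$ if there is none. ∎

Fix such a partition for every $V$. After the first round, the teacher names the part $W$ of $\mathcal H$ containing the target, and the learner starts predicting with $\sigma_W$. After a mistake at $x$, both form $V=\{h\in W:h(x)\ne\sigma_W(x)\}$, and the teacher names the part of $V$ containing the target. Each such mistake lowers the rank. Therefore

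$$\mathrm{Dl}_b(\mathcal H)\le\mathrm{rk}(\mathcal H)+1.\tag{6}$$

Suppose $d$ is finite and $\mathrm{rk}(\mathcal H)\ge4d$. Then (4) and (5) give $(N+1)^4\le4eN^2$, contradicting $(N+1)^4\ge16N^2$. So $\mathrm{rk}(\mathcal H)\le4d-1$, which proves part 1.

Suppose $\rho=\rho(\mathcal H)$ is finite. Put $r=\lfloor\rho\rfloor+1$ and choose $\alpha\in(\rho,r)$. Then $\pi(rN)=O(N^\alpha)$, which is below $(N+1)^r$ for large $N$. By (5), $\mathrm{rk}(\mathcal H)\le\lfloor\rho\rfloor$ for all large $b$. Now (6) proves part 2.

### A.3 Two Trace Protocols

First, if $\mathrm{Ldim}(\mathcal H)\ge5db$, then (4) at $t=5db$ gives $2^{4b}\le5eb$, which is false. Hence

$$\mathrm{Tr}_b(\mathcal H)\le\mathrm{Ldim}(\mathcal H)<5db.\tag{7}$$

Second, querying every prompt gives $|\mathcal H|\le\pi(2^n)\le(1+2^nN)^d$. Thus $\ell:=\log|\mathcal H|\le d(n+2b)$. Put $t=\lceil4\ell/b\rceil$ and $L=\lceil2n/b\rceil$, and choose the messages $e(h,x)\in[N]$ independently and uniformly.

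Call a set of $t$ prompts together with a set of $L+1$ hypotheses a *collision* if these hypotheses send the same message on each of these prompts. The expected number of collisions is less than

$$2^{nt+\ell(L+1)-btL}\le1,$$

because $nt\le btL/2$ and $\ell(L+1)\le2\ell L\le btL/2$. Fix a teacher with no collision.

The learner predicts by majority over the hypotheses consistent with all labels and messages. It never errs on a repeated prompt, so at most $L$ hypotheses remain after $t$ mistakes. Each later mistake halves their number. Consequently

$$\mathrm{Tr}_b(\mathcal H)\le t+\log L\le\frac{4dn}b+8d+1+\frac{2n}b\le9d\Big(1+\frac nb\Big).$$

Together with (7), this proves part 3. ∎

## B PROOFS FOR THE HIDDEN-LINE SEPARATION

### B.1 Geometry and Upper Bounds

The map $P_c$ is $\mathbb F_q$-affine, so the line through two open prompts consists of open prompts.

Three noncollinear open prompts have affinely independent first coordinates. If they are open for both $c$ and $c'$, then $P_c-P_{c'}$ vanishes on $q^2$ points. Its degree is at most $q$, so $c=c'$. In particular, distinct parameters that share an open line share no other open prompt.

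Consider the learner that predicts $1$ only on known positive prompts until $c$ is determined, and predicts with $h_c$ afterwards. It makes at most $q$ mistakes while the known positives are collinear, and the next mistake determines $c$. Thus $\mathrm{Ldim}\le q+1$.

In a dialogue, after the second mistake the teacher sends the $q$ labels on the line through the two mistaken prompts. A third mistake must lie off this line, so it determines $c$. Thus $\mathrm{Dl}_q\le3$.

### B.2 Hiding Signs

Put

$$j=q-1,\qquad A=2^{b+1},\qquad\eta=2^{-q-3},\qquad\lambda_c(a,v)=(a,v,P_c(a),P_c(a+v)).$$

An element of $[A]$ encodes a message and a label. The tuple $\lambda_c(a,v)$ describes a parametrized open line. A *decoder* is a map $T:B^2\times E^2\times[A]^j\to\{-1,1\}$. For $s\in(\mathbb F_q^\times)^j$, define

$$Z_{s,T}(c)=\max_{e_1,\dots,e_j:B\to[A]}\Big|\mathop{\mathbb E}_{a\in B,\ v\in B\setminus\{0\}}\varphi(c,a)\,T\big(\lambda_c(a,v),e_1(a+s_1v),\dots,e_j(a+s_jv)\big)\Big|.$$

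Call $\varphi$ *$b$-hiding* if $|B|\ge4q$, $|E|\ge A^q/\eta$, and $\mathbb E_cZ_{s,T}(c)\le\eta$ for all $s$ and $T$.

**Lemma B.1.** *If $\varphi$ is $b$-hiding, then the task (3) has $\mathrm{Tr}_b\ge q+1$. Every randomized protocol with $b$-bit traces makes at least $(q-1)/2$ expected mistakes on some target and sequence.*

*Proof.* Enumerate $\mathbb F_q=\{t_1,\dots,t_q\}$. Draw $c$, $a$, and $v\ne0$ independently and uniformly, and present

$$x_i=(a+t_iv,\ P_c(a+t_iv)),\qquad i=1,\dots,q.\tag{8}$$

Fix any seed, and let $z_i\in[A]$ be the feedback in round $i$.

Fix $i$ and put $a'=a+t_iv$. The pair $(a',v)$ has the same law as $(a,v)$ and is independent of $c$. The tuple $\lambda_c(a',v)$ determines all $q$ prompts. For fixed $c$ and $l<i$, the feedback $z_l$ is a function of $a'+(t_l-t_i)v$. Hence every sign-valued function $D$ of $(x_1,\dots,x_q,z_1,\dots,z_{i-1})$ can be written as a decoder that ignores its unused inputs. It follows that

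$$|\mathbb E[D\,\varphi(c,a+t_iv)]|\le\eta.\tag{9}$$

This extends to $\{-1,0,1\}$-valued $D$, which is an average of two sign-valued functions.

Taking $D$ to be the prediction, written as a sign, shows that each round is a mistake with probability at least $(1-\eta)/2$. Summing over rounds and averaging over seeds proves the randomized claim.

Now take a deterministic protocol. Let $p_i$ be the probability that the first $i$ rounds are all mistakes. Apply (9) to the prediction multiplied by the indicator that all earlier rounds were mistakes. This gives $p_i\ge(p_{i-1}-\eta)/2$, so $p_q\ge2^{-q}-\eta$.

To force one more mistake, we discard two events.

- *The target has at most $q$ positive prompts.* Then $|\mathbb E_a\varphi(c,a)|\ge1/2$. The constant decoder shows that this has probability at most $2\eta$.
- *No other parameter has the same open line and the same feedback.* Given the prompts, $c$ is uniform on $|E|$ values, and the feedback divides these into at most $A^q$ classes. So this has probability at most $A^q/|E|\le\eta$.

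Since $2^{-q}>4\eta$, some run has $q$ mistakes and avoids both events. It is consistent with two parameters $c\ne c'$, and $h_c$ has a positive prompt $x$ off the line. By Section B.1, $h_{c'}(x)=0$. The prediction at $x$ is therefore wrong for one of these two targets. ∎

## C EXPLICIT HIDING SIGNS

We first recall a standard inequality.

**Lemma C.1.** *Let $U_1,\dots,U_m$ be subgroups of a finite abelian group $G$, with $m\ge1$. Let $F,f_1,\dots,f_m:G\to[-1,1]$, where $f_i$ is invariant under translation by $U_i$. Then*

$$\Big|\mathbb E_gF(g)\prod_if_i(g)\Big|^{2^m}\le\mathop{\mathbb E}_{g,\ u_i\in U_i}\ \prod_{\omega\in\{0,1\}^m}F\Big(g+\sum_i\omega_iu_i\Big).$$

*Proof.* Write $\Delta_uF(g)=F(g)F(g+u)$. Averaging over cosets of $U_m$ and applying Cauchy–Schwarz gives

$$\Big|\mathbb E_gF\prod_{i\le m}f_i\Big|^2\le\mathbb E_{u\in U_m}\mathbb E_g\,\Delta_uF\prod_{i<m}\Delta_uf_i.$$

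This is the claim for $m=1$. Each $\Delta_uf_i$ is $U_i$-invariant, so Jensen's inequality and induction give the general case. ∎

Let $|E|$ be odd, and let $\chi$ be its quadratic character, with $\chi(0)=0$. Weil's bound states that a monic polynomial $f$ of degree $R\ge1$ with distinct roots satisfies $|\mathbb E_{z\in E}\chi(f(z))|\le(R-1)|E|^{-1/2}$ (Lidl & Niederreiter, 1997, Theorem 5.41).

**Lemma C.2.** *Let $G$ be a finite-dimensional $E$-vector space and $\alpha:G\to E$ a linear map. Let $d_1,\dots,d_j\in G$ satisfy $\alpha(d_i)\ne0$, with $j\ge1$. For each $g\in G$, let $\delta_g\in E^m$ have last coordinate $1$. Suppose $f_i,T:E^m\times G\to[-1,1]$ satisfy*

$$f_i(c,g+wd_i)=f_i(c,g),\qquad T(c+w\delta_g,g)=T(c,g)\qquad(w\in E).$$

*Write $c_*$ for the last coordinate of $c$, and put $R=2^{j+2^j}$. Then*

$$\mathbb E_c\Big|\mathbb E_g\,\chi(c_*-\alpha(g))\,T(c,g)\prod_if_i(c,g)\Big|\le3|E|^{-1/(2R)}.$$

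*Proof.* Denote the left side by $\beta$ and put $J=2^j$. For each $c$, apply Lemma C.1 with the subgroups $Ed_i$. By Jensen's inequality,

$$\beta^J\le\mathop{\mathbb E}_{g,\ w\in E^j}\mathbb E_c\prod_{\omega\in\{0,1\}^j}\chi(c_*-\alpha(g_\omega))\,T(c,g_\omega),\qquad g_\omega=g+\sum_i\omega_iw_id_i.$$

For each $(g,w)$, apply Lemma C.1 in the variable $c$, with the $J$ subgroups $E\delta_{g_\omega}$. This removes every factor $T$. Since $R=J2^J$, Jensen's inequality gives

$$\beta^R\le\mathop{\mathbb E}_{g,\ w,\ u\in E^J}\ \mathop{\mathbb E}_{z\in E}\ \chi\Big(\prod_{\omega\in\{0,1\}^j}\ \prod_{\xi\in\{0,1\}^J}\big(z+\xi\cdot u-\alpha(g_\omega)\big)\Big).$$

The polynomial in $z$ has degree $R$. The difference of any two of its roots is a nonzero linear form in $(w,u)$. Thus a repeated root occurs with probability at most $R^2/(2|E|)$. Weil's bound gives

$$\beta^R\le\frac{R^2}{2|E|}+\frac{R-1}{\sqrt{|E|}}\le\frac{R^2}{\sqrt{|E|}}.$$

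Finally, $R^{2/R}\le3$. ∎

*Proof of Theorem 4.1(1).* Take $B=E=\mathbb F_{q^\ell}$. Let $\varphi(c,a)=1$ exactly when $c_2-a$ is a nonzero square.

Fix $s$ and $T$, and choose maximizing functions $e_i$ for each $c$. Replacing $\varphi(c,a)$ by $\chi(c_2-a)$ changes the expectation in $Z_{s,T}(c)$ by at most $1/|E|$. Allowing $v=0$ changes it by at most $2/|E|$.

Expand the result over the $A^j$ possible feedback vectors $z$. To each term apply Lemma C.2, with decoder factor $T(\lambda_c(a,v),z)$ and

$$g=(a,v),\qquad\alpha(g)=a,\qquad d_i=(-s_i,1),\qquad f_i=\mathbf 1\{e_i(a+s_iv)=z_i\}.$$

For $\delta_g$, set the last coordinate to $1$ and choose the other two so that $P_{\delta_g}$ vanishes at $a$ and $a+v$. Translating $c$ by a multiple of $\delta_g$ preserves $\lambda_c(a,v)$, as required. We obtain

$$\mathbb E_cZ_{s,T}(c)\le\frac3{|E|}+3A^j|E|^{-1/(2R)}\le6A^j|E|^{-1/(2R)}.$$

If $\log|E|\ge10Rqb$, this is at most $\eta$, and both size conditions hold. So $\varphi$ is $b$-hiding for some $\ell=O_q(b)$.

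Let $\mathcal H_q$ be the union of these tasks over $\ell\ge1$. Encode the prompts of block $\ell$ in binary with header $1^\ell0$, and extend each hypothesis by zero outside its block. A target is described by a fixed representation of its field and by $c$. Field arithmetic and Euler's criterion compute its labels in polynomial time.

The first mistake of the learners in Section B.1 identifies the block, so their upper bounds hold for the union. For each $b$, Lemma B.1 applies to a block with prompts of length $O_q(b)$. ∎

## D RANDOM SIGNS AND THE WORST-CASE ENVELOPE

### D.1 Hiding with Short Prompts

We use two standard facts about independent uniform signs $(\varphi(a))_{a\in B}$ (Boucheron et al., 2013).

- *Massart's lemma.* If $\mathcal G$ is a finite family of functions with $\mathbb E_aF(a)^2\le\sigma^2$ for all $F\in\mathcal G$, then $\mathbb E\max_{F\in\mathcal G}|\mathbb E_a\varphi(a)F(a)|\le\sigma\sqrt{2\ln(2|\mathcal G|)/|B|}$.
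- *Bounded differences.* If flipping one sign changes $Z$ by at most $2/|B|$, then $\Pr(Z>\mathbb EZ+u)\le e^{-u^2|B|/2}$.

**Lemma D.1.** *Let $q\ge4$ be a power of two and let $b\ge q$. Let $|B|$ and $|E|$ be the least powers of $q$ that are at least $2^{8qb}$ and $2^{25qb}$, respectively. There are signs $\varphi$ such that, for all $s$ and $T$,*

$$\Pr_c\big(Z_{s,T}(c)>\eta/2\big)\le2^{-12qb}.$$

*Proof.* We have $|B|\le2^{9qb}$ and $|E|\le2^{26qb}$. Choose all signs independently and uniformly. Fix $s,T,c$.

*Expectation.* Put $\theta=(|B|-1)^{-1/j}$, so that $1/|B|\le\theta\le2^{-7b}$. Draw independent sets $S_1,\dots,S_j\subseteq B$, each containing every point independently with probability $\theta$. Define

$$I(a,v)=\theta^{-j}\prod_i\mathbf 1\{a+s_iv\in S_i\},\qquad W(a)=\mathbb E_{v\ne0}I(a,v).$$

For fixed $a$, each map $v\mapsto a+s_iv$ is injective. So the variables $I(a,v)$ are independent, with mean $1$ and variance at most $|B|-1$. Hence $\mathbb E_SW(a)^2\le2$.

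For $e=(e_1,\dots,e_j)$, put

$$F_e(a)=\mathbb E_{v\ne0}\,I(a,v)\,T\big(\lambda_c(a,v),e_1(a+s_1v),\dots,e_j(a+s_jv)\big).$$

Since $\mathbb E_SI=1$, we have $Z_{s,T}(c)\le\mathbb E_S\max_e|\mathbb E_a\varphi(c,a)F_e(a)|$. Moreover $|F_e|\le W$, and $F_e$ depends only on the restrictions of the $e_i$ to the $S_i$. Thus there are at most $A^{\sum_i|S_i|}$ such functions. Massart's lemma and Cauchy–Schwarz give

$$\mathbb E_\varphi Z_{s,T}(c)\le2\sqrt{\frac{\ln2}{|B|}+j\theta\ln A}\le2\sqrt{qb\,\theta}\le2^{1-3b}\le\eta/4.$$

Here we used $1+j(b+1)\le qb\le2^b$.

*All decoders at once.* By bounded differences, $Z_{s,T}(c)>\eta/2$ with probability at most $e^{-\gamma}$, where

$$\gamma=2^{-2q-11}|B|\ge2^{6qb}\ge6\ln|E|.$$

For fixed $s,T$, these events are independent over $c$. Put $L=\lceil2^{-12qb}|E|^3\rceil$. The probability that at least $L$ of them occur is at most $|E|^{3L}e^{-\gamma L}\le e^{-\gamma L/2}$.

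The number of pairs $(s,T)$ is at most $q^q2^{|B|^2|E|^2A^j}\le\exp(2^{2qb}|B|^2|E|^2)$. Finally,

$$\frac{\gamma L/2}{2^{2qb}|B|^2|E|^2}\ge2^{-2q-12-14qb}\frac{|E|}{|B|}\ge2^{2qb-2q-12}>1.$$

A union bound completes the proof. ∎

*Proof of Theorem 4.1(2).* These signs satisfy $\mathbb E_cZ_{s,T}(c)\le\eta/2+2^{-12qb}\le\eta$ and both size conditions, so they are $b$-hiding. There are at most $2^{35qb}$ prompts. Embed them in $\{0,1\}^{35qb}$ and label unused strings by zero. Then apply Section B.1 and Lemma B.1. ∎

### D.2 Independent Copies

**Lemma D.2.** *Take $r$ copies of the task from Lemma D.1 on disjoint prompt sets, with separate parameters $c^1,\dots,c^r$. The product task has $\mathrm{Dl}_b\le3r$ and $\mathrm{Tr}_b\ge rq/4$.*

*Proof.* For the upper bound, run the dialogue separately in each copy.

For the lower bound, fix a deterministic trace protocol. Run experiment (8) independently in copies $1,\dots,r$, in that order. Let $U_\ell$ be the pair $(a,v)$ drawn in copy $\ell$, and let $Y_\ell$ be the feedback received there. Put

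$$Q_\ell=(c^{<\ell},U_{<\ell},Y_{<\ell}),\qquad I_\ell=I(c^\ell;Q_\ell),$$

where $I(\cdot\,;\cdot)$ is mutual information. Since $c^\ell$ is independent of $(c^{<\ell},U)$, data processing and the chain rule give

$$\sum_\ell I_\ell\le\sum_\ell I(c^\ell;Y\mid c^{<\ell},U)\le H(Y)\le rq(b+1)\le2rqb.$$

Fix a round of copy $\ell$. The value of $Q_\ell$ determines the learner's view of the earlier copies, and hence determines a decoder $T$ for this round. Condition on all parameters and on $U_{<\ell}$. This fixes $Q_\ell$ and leaves $U_\ell$ uniform. As in Lemma B.1, the conditional correlation between prediction and label is at most $Z_{s,T}(c^\ell)$.

Let $p$ be the probability that this quantity exceeds $\eta/2$. If $c^\ell$ and $Q_\ell$ were independent, Lemma D.1 would bound that probability by $2^{-12qb}$. Data processing for relative entropy therefore gives $I_\ell\ge12qb\,p-1$. So the correlation in this round is at most

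$$\frac\eta2+\frac{I_\ell+1}{12qb}.$$

The average over all $rq$ rounds is at most $\eta/2+(2qb+1)/(12qb)\le1/2$. The expected number of mistakes is thus at least $rq/4$. ∎

### D.3 Proof of Theorem 4.2

The upper bound is Theorem 3.2(3). For the lower bound, put $\mu=\min\{b,1+n/b\}$.

If $\mu\le300$, take all labelings of $db$ fixed prompts, with zero elsewhere. A dialogue teacher transmits the target in $d$ rounds, so $\mathrm{Gdim}_b\le\mathrm{Dl}_b\le d$. The Littlestone dimension is $db$, so (7) gives $\mathrm{Tr}_b\ge\mathrm{Gdim}_b>d/5\ge d\mu/1500$.

If $\mu>300$, let $q$ be the largest power of two not exceeding $\min\{b,n/(70b)\}$. Then $q\ge4$ and $q\ge\mu/141$. Take $r=\lfloor d/3\rfloor\ge d/5$ copies in Lemma D.2. They use at most $r2^{35qb}\le2^n$ prompts. They satisfy $\mathrm{Gdim}_b\le\mathrm{Dl}_b\le d$ and $\mathrm{Tr}_b\ge rq/4\ge d\mu/3000$. ∎

## E PROOF OF THE MEMORY THRESHOLD

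### E.1 Upper Bound

Put $r=\lfloor\rho(\mathcal H)\rfloor\le k+2$. By Section A.2, choose $b$ with $\mathrm{rk}(\mathcal H)\le r$. Run the protocol of that section, with the learner's note reporting its prediction. The teacher's state counts the mistakes made after the first round.

At the $i$-th such mistake, the required message is determined by the target, the current prompt, and the $i-1$ earlier counted prompts. So $k$ registers suffice for $i\le k+1$. If $r\le k+1$, the protocol makes at most $r+1$ mistakes.

Suppose $r=k+2$ and the $r$-th counted mistake occurs. The remaining set $V$ has rank $0$. Thus $|V|\le N$, because $N+1$ distinct functions can be separated by a decision tree with $N+1$ leaves.

Let the seed assign an independent uniform value in $[N^2]$ to each hypothesis. The teacher now sends the target's value. The set $V$ does not depend on the seed, so another member of $V$ has this value with probability at most $1/N$. In that event, halving costs at most $b$ further mistakes. With $2b$-bit messages, the expected total is at most $r+1+b/N\le\rho(\mathcal H)+2$. ∎

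### E.2 Lower Bound

**The task.** For $E=\mathbb F_{q^\ell}$ with $\ell\ge k+2$, and $c\in E^{k+3}$, put

$$P_c(a)=c_0+\sum_{i=1}^{k+2}c_ia^{q^{i-1}}.$$

Let $h_c(a,y)=1$ exactly when $y=P_c(a)$ and $c_{k+2}-a$ is a nonzero square. Take the union over $\ell$ as in Appendix C.

**Its density.** After each of the first $k+2$ mistakes, a dialogue teacher sends the labels on the $\mathbb F_q$-affine span of the mistaken prompts. This takes at most $q^{k+1}$ bits. The learner uses these labels on the span and predicts zero elsewhere. Mistaken prompts are therefore open and affinely independent. After $k+3$ mistakes, $P_c$ is known on $q^{k+2}$ points. Its degree is at most $q^{k+1}$, so $c$ is determined. Theorem 3.2(2) gives $\rho\le k+3$.

**The adversary.** Fix a $k$-memory protocol and its seed. In a block $\ell$ to be chosen, draw $c$ uniformly. Independently, draw $g$ uniformly from the space $G$ of polynomials over $E$ of degree at most $k+1$. Present

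$$x_i=(g(t_i),P_c(g(t_i))),\qquad\mathbb F_q=\{t_1,\dots,t_q\}.$$

All the values $g(t_i)$ lie in some $\mathbb F_q$-affine subspace of $E$ of dimension $k+1$. Requiring $P_\delta$ to vanish on an affine basis of this subspace imposes $k+2$ linear conditions on $\delta\in E^{k+3}$, so there is a nonzero solution. Its polynomial has $q^{k+1}$ roots, so its last coefficient is nonzero. Normalize that coefficient to $1$ and call the solution $\delta_g$. Translating $c$ by a multiple of $\delta_g$ preserves all $q$ prompts.

**Response tables.** For a round $l$ and a set $I\subseteq[l-1]$ with $|I|\le k$, form a table $\tau_{l,I}$. It records $h_c(x_l)$. It also records the teacher's response to every state, every note, and every way of filling or leaving empty the registers using prompts indexed by $I$. A response consists of the message, the next state, and the indices of the prompts kept.

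Each table takes at most $A'$ values, where $A'$ depends only on $q$, $k$, $b$, and the number of states. By induction on the round, the prediction in round $i$ is a function of the prompts and the tables $\tau_{l,I}$ with $l<i$.

For fixed $c$, the table $\tau_{l,I}$ is unchanged when we add to $g$ a multiple of

$$d_{l,I}(t)=\prod_{m\in I\cup\{l\}}(t-t_m)\in G.$$

This polynomial does not vanish at $t_i$ when $l<i$. Add one constant table, with direction $1$, so that the number $j$ of tables satisfies $1\le j\le2^q$.

Expand over the values of the tables and apply Lemma C.2 with $\alpha(g)=g(t_i)$. The correlation between the prediction and the label in round $i$ is at most

$$\frac1{|E|}+3(A')^j|E|^{-1/(2R)},\qquad R=2^{j+2^j}.$$

The first term accounts for the event $c_{k+2}=g(t_i)$. For large $\ell$, this bound is at most $1/q$ in every round and for every seed. The expected number of mistakes is therefore at least $(q-1)/2$. By averaging, some fixed target and prompt sequence attain this bound. ∎
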